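# A short proof of a multiplier rule for approximate solutions of vector optimization problems with variable ordering structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the multiplier rule of Soleimani and Tammer for approximately minimal solutions of vector optimization problems in Banach spaces. The objective is locally Lipschitz, and the relevant ordering set is closed, convex, and moved into its interior by translations along a fixed direction. The original boundedness, pointedness and cone assumptions are not needed, and the same argument covers approximate minimizers. The subdifferential is an abstract one. As in the original proof, its calculus rules must be applicable to the objective plus a norm penalty. We make this requirement explicit and show that it cannot be omitted.

**Keywords:** Vector optimization, variable ordering structure, approximate solutions, abstract subdifferential, multiplier rule.

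**MSC(2010):** Primary: 90C29; Secondary: 90C46, 49J52.

## 1. Introduction and preliminaries

The purpose of this note is to simplify the proof of the main theorem of Soleimani and Tammer [11, Theorem 3.7], a necessary condition for approximately minimal solutions under a variable ordering structure. Their proof uses the separating functional of Gerth and Weidner [7] and an axiomatic subdifferential, for which see Durea and Tammer [4]. Dutta and Tammer [5] had derived multiplier rules by nonconvex scalarization for a fixed order. Approximately nondominated solutions were treated in Asplund spaces by Bao, Eichfelder, Soleimani and Tammer [2] and by Durea, Günther, Strugariu and Tammer [3]. We know of no proof of the theorem in its abstract setting other than that of [11].

That proof rests on two quoted theorems about the separating functional, a scalarization theorem, a boundedness lemma, Ekeland's principle and the local Lipschitz continuity of convex functions. A second chain of lemmas is developed for approximate minimizers. We keep the general plan of scalarizing, perturbing and differentiating, but the proof of Theorem 3.1 below invokes none of these results. It is shorter for three reasons.

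- Approximate minimality is itself a lower bound for the scalarized objective. The boundedness lemma disappears, and so do the hypotheses that served it.
- The perturbed minimum comes from one recursion and one passage to the limit.
- The penalty is placed inside the scalarization, and the chain rule is applied before the sum rule. The sum rule is then needed only for a linear scalarization of the objective, so no Lipschitz property of the separating functional is required.

The ingredients have precedents. The level sets of the separating functional are classical [7, 8], and the lower bound is used in the same way in [3, Theorem 3.1]. The recursion proves the case of Ekeland's principle [6] that we need. It is an inexact proximal iteration (compare [1]), and we claim no novelty for it. The vector penalty is the one in Tammer's variational principle [12]. Our contribution is their arrangement into a single short proof.

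Section 2 recalls the solution concepts. Section 3 contains the proof, and Section 4 applies it to approximate minimizers.

We write $B_{X^*}$ for the closed dual unit ball, $I_S$ for the indicator function of $S$, and $\operatorname{Dom}h=\{h<+\infty\}$. Let $\mathcal X$ be a class of real Banach spaces containing the finite-dimensional ones. For $X,Y\in\mathcal X$, let $\mathcal F(X,Y)$ be a class of continuous maps $X\to Y$. An abstract subdifferential assigns a set $\partial h(x)\subset X^*$ to each lower semicontinuous (lsc) $h:X\to\mathbb R\cup\{+\infty\}$ and each $x\in X$. Put $N(x;S):=\partial I_S(x)$.

In the following rules, $\psi\in\mathcal F(X,Y)$, the set $S$ is closed and contains $x$, and $\varphi:Y\to\mathbb R\cup\{+\infty\}$ is lsc, convex, and finite and continuous at $\psi(x)$.

- **(H1)** On convex functions, $\partial$ is the Fenchel subdifferential.
- **(H2)** $0\in\partial h(x)$ at each local minimizer $x\in\operatorname{Dom}h$, and $\partial h$ is empty outside $\operatorname{Dom}h$.
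- **(H3)** $\partial(\varphi\circ\psi)(x)\subset\bigcup\{\partial(y^*\circ\psi)(x): y^*\in\partial\varphi(\psi(x))\}$.
- **(H4)** $\partial(\varphi\circ\psi+I_S)(x)\subset\partial(\varphi\circ\psi)(x)+N(x;S)$.
- **(H5)** $\partial(h+g)(x)\subset\partial h(x)+\partial g(x)$ if $h$ is convex and finite at $x$, and $g$ is Lipschitz near $x$.

**Remark 1.1.** In [11], (H3) and (H4) are postulated without continuity of $\varphi$, so we assume less. The unrestricted rules are in fact contradictory whenever $Y\ne\{0\}$ and $\mathcal F(X,Y)$ contains some $\psi$. Take $y^*\neq0$ and put $\varphi(y)=-\sqrt{y^*(y-\psi(x))}$ where the radicand is nonnegative, and $\varphi(y)=+\infty$ elsewhere. Then $\partial\varphi(\psi(x))=\emptyset$ by (H1), so $\partial(\varphi\circ\psi)(x)=\emptyset$ by (H3). But (H2) and (H4) with $S=\{x\}$ force this set to be nonempty. Read literally, the theorem of [11] therefore holds vacuously. We prove it for the meaningful rules above.

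The proof in [11] applies (H4) to $\varphi\circ f+\sqrt\varepsilon\,\|\cdot-x\|$, where $f$ is the objective, without showing that this function has the required composite form. The following property justifies that step.

- **(F)** If $\psi\in\mathcal F(X,Y)$, $z\in X$ and $k\in Y$, then $\psi+\|\cdot-z\|\,k\in\mathcal F(X,Y)$.

It holds for both classes named in [11]: the Lipschitz maps into a finite-dimensional space, and the strongly compactly Lipschitz maps. For the latter, note that the difference quotients of the added term in a direction $u$ lie in the compact segment $[-\|u\|,\|u\|]\,k$.

Instead of (F), one may simply grant the step taken in [11], or read "Lipschitz" in (H5) relative to the domain:

- **(H4′)** The inclusion in (H4) also holds with $\varphi\circ\psi$ replaced by $\varphi\circ\psi+\lambda\|\cdot-x\|$, $\lambda\ge0$.
- **(H5′)** For $h=\lambda\|\cdot-x\|$, $\lambda\geq 0$, the inclusion in (H5) also holds if $g$ is Lipschitz near $x\in\operatorname{Dom}g$ only relative to $\operatorname{Dom}g$.

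We call $\partial$ *admissible* if (H1)–(H5) and at least one of (F), (H4′), (H5′) hold. Because (H4′) is allowed, this asks for nothing beyond what the proof in [11] uses. Example 3.5 shows that (H1)–(H5) alone do not suffice.

## 2. Concepts of approximate solutions under variable ordering structures

We use the following assumptions.

- **(A)** $X,Y\in\mathcal X$, the set $\Omega\subset X$ is closed, $f\in\mathcal F(X,Y)$ is locally Lipschitz, $\varepsilon\ge0$, and $k^0\in Y\setminus\{0\}$.
- **(B)** The map $C:Y\rightrightarrows Y$ has closed values, and $0\in\operatorname{bd}C(y)$ for all $y\in Y$.

In [11], every $C(y)$ is also solid, pointed and invariant under adding $[0,\infty)k^0$. The problem is

$$\text{(VVOP)}\qquad \text{minimize } f(x)\ \text{ subject to } x\in\Omega\ \text{ with respect to } C.$$

**Definition 2.1** ([11, Section 2]). Let $\bar x\in\Omega$ and $\bar y=f(\bar x)$. Consider the condition

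$$\bar y-\varepsilon k^0-f(x)\notin C(f(\omega))\setminus\{0\}. \tag{2.1}$$

The point $\bar x$ is

- (a) an *$\varepsilon k^0$-minimal solution* if (2.1) holds for all $x\in\Omega$ with $\omega=\bar x$;
- (b) an *$\varepsilon k^0$-nondominated solution* if (2.1) holds for all $x\in\Omega$ with $\omega=x$;
- (c) an *$\varepsilon k^0$-minimizer* if (2.1) holds for all $x,\omega\in\Omega$.

Assumption (B) gives

$$0\in C(y)\quad\text{and}\quad \operatorname{int}C(y)\subset C(y)\setminus\{0\}\qquad(y\in Y). \tag{2.2}$$

## 3. Optimality conditions for $\varepsilon k^0$-minimal solutions

Fix $\bar x\in\Omega$ and put $\bar y=f(\bar x)$. For $D\subset Y$ define

$$\theta_D(y):=\inf\{t\in\mathbb R:\ \bar y+tk^0-y\in D\}.$$

The functional $\theta_{\bar x}$ of [11] is $\theta_{C(\bar y)}$. We first treat a single set $D$.

**Theorem 3.1.** *Assume (A), (H1)–(H5) and (F). Let $D\subset Y$ be closed and convex, with $0\in D$ and $D+(0,\infty)k^0\subset\operatorname{int}D$. Suppose that*

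$$\bar y-\varepsilon k^0-f(x)\notin\operatorname{int}D\qquad\text{for all }x\in\Omega. \tag{3.1}$$

*Then there are $z\in\Omega$ with $\|z-\bar x\|\le\sqrt\varepsilon$ and $v^*\in\partial\theta_D(f(z))$ such that*

$$0\in\partial(v^*\circ f)(z)+N(z;\Omega)+\sqrt\varepsilon\,B_{X^*}. \tag{3.2}$$

*Proof.* Write $\theta=\theta_D$, $g=\theta\circ f$ and $\lambda=\sqrt\varepsilon$.

*Step 1: scalarization.* If $\bar y+tk^0-y$ lies in $D$, increasing $t$ moves it into $\operatorname{int}D$. Since $D$ is closed and $\operatorname{int}D$ is open, it follows that

$$\theta(y)\le t\iff \bar y+tk^0-y\in D,\qquad \theta(y)<t\iff \bar y+tk^0-y\in\operatorname{int}D.$$

Thus $\theta$ has a closed convex epigraph and open strict sublevel sets. So it is convex, and continuous as a map into $[-\infty,+\infty]$. By the same equivalences, the hypotheses $0\in D$ and (3.1) say that

$$g(\bar x)\le0\qquad\text{and}\qquad g\ge-\varepsilon\ \text{ on }\Omega.$$

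In particular, $\theta(\bar y)$ is finite. Hence $\theta(y)=-\infty$ is impossible: convexity would give $\theta=-\infty$ on the segment $(\bar y,y]$, contradicting continuity at $\bar y$.

*Step 2: a perturbed minimum.* We find $z\in\Omega$ with $\|z-\bar x\|\le\lambda$ and

$$g(z)\le g(x)+\lambda\|x-z\|\qquad\text{for all }x\in\Omega. \tag{3.3}$$

If $\varepsilon=0$, take $z=\bar x$. Otherwise put $x_1=\bar x$ and choose $x_{n+1}\in\Omega$ with

$$g(x_{n+1})+\lambda\|x_{n+1}-x_n\|\le\min\Big\{g(x_n),\ \frac1n+\inf_{x\in\Omega}\big(g(x)+\lambda\|x-x_n\|\big)\Big\}.$$

This is possible: keep $x_n$ if the first entry is the smaller one, and otherwise take a point that attains the finite infimum up to $1/n$. The first bound telescopes to

$$\lambda\sum_n\|x_{n+1}-x_n\|\le g(\bar x)+\varepsilon\le\lambda^2.$$

So $x_n$ converges to some $z\in\Omega$ with $\|z-\bar x\|\le\lambda$. The second bound gives $g(x_{n+1})\le g(x)+\lambda\|x-x_n\|+1/n$ for each $x\in\Omega$, and (3.3) follows in the limit. Taking $x=\bar x$ in (3.3) shows that $g(z)$ is finite.

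*Step 3: the multiplier.* Put $\psi=f+\lambda\|\cdot-z\|\,k^0$. Then $\psi\in\mathcal F(X,Y)$ by (F), and $\psi(z)=f(z)$. The definition of $\theta$ gives $\theta(y+sk^0)=\theta(y)+s$, so (3.3) says that $z$ minimizes $\theta\circ\psi+I_\Omega$. By (H2), (H4) and (H3), there is $v^*\in\partial\theta(f(z))$ with

$$0\in\partial(v^*\circ\psi)(z)+N(z;\Omega).$$

The subgradient inequality at the points $f(z)\pm k^0$ gives $v^*(k^0)=1$. Therefore $v^*\circ\psi=v^*\circ f+\lambda\|\cdot-z\|$. Since $v^*\circ f$ is locally Lipschitz, (H5) and (H1) yield (3.2). $\square$

Property (F) entered only in Step 3. Doing without it costs one Lipschitz estimate.

**Proposition 3.2.** *Theorem 3.1 remains true with (H4′) or (H5′) in place of (F).*

*Proof.* Take $z$ from Step 2. A convex function that is finite and continuous at a point is Lipschitz near that point [10, Proposition 1.6]. Hence $g$ is Lipschitz near $z$. By (3.3) and (H2),

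$$0\in\partial\big(g+\lambda\|\cdot-z\|+I_\Omega\big)(z).$$

Apply (H4′) and then (H5), or (H5′) and then (H4). With (H1), either order gives $0\in\partial g(z)+N(z;\Omega)+\lambda B_{X^*}$. Now (H3) yields (3.2). $\square$

Under the hypotheses of [11, Theorem 3.7], even this citation is unnecessary. There $D+D\subset D$, so $D$ is a convex cone with $k^0\in\operatorname{int}D$. For some $L$ we then have $L\|w\|k^0-w\in D$ for all $w\in Y$, and hence $\theta(y+w)\le\theta(y)+L\|w\|$.

We now obtain the main theorem of [11].

**Theorem 3.3.** *Assume (A) and (B), and let $\partial$ be admissible. Let $\bar x$ be an $\varepsilon k^0$-minimal solution of (VVOP). Suppose that $C(\bar y)$ is convex and $C(\bar y)+(0,\infty)k^0\subset\operatorname{int}C(\bar y)$. Then there are $x_\varepsilon\in\Omega$ with $\|x_\varepsilon-\bar x\|\le\sqrt\varepsilon$ and $v^*\in\partial\theta_{\bar x}(f(x_\varepsilon))$ such that*

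$$0\in\partial(v^*\circ f)(x_\varepsilon)+N(x_\varepsilon;\Omega)+\sqrt\varepsilon\,B_{X^*}.$$

*Proof.* By (2.1) and (2.2), the set $D=C(\bar y)$ contains $0$ and satisfies (3.1). Apply Theorem 3.1 or Proposition 3.2. $\square$

The statement in [11] also assumes that $C(\bar y)$ is pointed, that $C(\bar y)+C(\bar y)\subset C(\bar y)$, and that $f$ is bounded from below. None of these is needed. Its Corollary 3.9 follows in the same way.

**Corollary 3.4.** *In Theorem 3.3, one may assume instead of $\varepsilon k^0$-minimality that $\bar x$ is $\varepsilon k^0$-nondominated and $C(\bar y)\subset C(f(x))$ for all $x\in\Omega$.*

*Proof.* Under this inclusion, (2.1) for $\omega=x$ implies (2.1) for $\omega=\bar x$. $\square$

The next example plays no part in the proofs. It shows that some supplement to (H1)–(H5) is necessary.

**Example 3.5.** Let $\mathcal X$ consist of the finite-dimensional spaces. On the Euclidean plane put

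$$f(s,t)=t,\qquad \Omega=\{(s,e^s):s\in\mathbb R\}.$$

Let $\mathcal F(\mathbb R^2,\mathbb R)=\{f\}$, and let all other classes be empty. The limiting subdifferential $\partial_M$ satisfies (H1), (H2), and the sum rule when one summand is locally Lipschitz [9]. Define $\partial h(x)=\partial_Mh(x)\cap\{0\}$ if $x\in\Omega$ and $\operatorname{Dom}h$ coincides with $\Omega$ near $x$. In all other cases put $\partial h(x)=\partial_Mh(x)$.

This change affects neither convex functions nor functions finite near $x$, and it never removes $0$. So (H1), (H2) and (H5) persist, while (H3) is the convex chain rule.

Rule (H4) needs checking only if $S$ coincides with $\Omega$ near $x=(s,e^s)$. Its left side is then contained in $\{0\}$, and $N(x;S)=\{0\}$. If the left side contains $0$, the limiting sum rule gives

$$0=(0,a)+b\,(e^s,-1)\quad\text{with }(0,a)\in\partial(\varphi\circ f)(x),\ b\in\mathbb R.$$

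Hence $a=b=0$, and (H4) holds.

Now take $C\equiv[0,\infty)$, $k^0=1$, $\varepsilon=\frac14$ and $\bar x=(-\ln4,\frac14)$. Then $\bar x$ is $\varepsilon k^0$-minimal, and all hypotheses of [11, Theorem 3.7] on $f$, $\Omega$ and $C$ hold. Since $\theta_{\bar x}(y)=y-\frac14$, the only possible multiplier is $v^*=1$. The conclusion would read $0\in(0,1)+\frac12B_{X^*}$, which is false.

## 4. Optimality conditions for $\varepsilon k^0$-minimizers

For approximate minimizers, [11] introduces the functional $\xi_{\bar x}(\cdot,y)$, which in our notation is $\theta_{C(y)}$. Since Theorem 3.1 does not require $D$ to be a cone, no separate argument is needed.

**Theorem 4.1.** *Assume (A) and (B), and let $\partial$ be admissible. Let $\bar x$ be an $\varepsilon k^0$-minimizer of (VVOP). Suppose that $C(y)$ is convex and $C(y)+(0,\infty)k^0\subset\operatorname{int}C(y)$ for all $y\in f(\Omega)$. Then for each $\omega\in\Omega$ there are $x_\omega\in\Omega$ with $\|x_\omega-\bar x\|\le\sqrt\varepsilon$ and $v_\omega^*\in\partial\xi_{\bar x}(\cdot,f(\omega))(f(x_\omega))$ such that*

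$$0\in\partial(v_\omega^*\circ f)(x_\omega)+N(x_\omega;\Omega)+\sqrt\varepsilon\,B_{X^*}.$$

*Proof.* By (2.1) and (2.2), the set $D=C(f(\omega))$ contains $0$ and satisfies (3.1). Apply Theorem 3.1 or Proposition 3.2. $\square$

This is [11, Theorem 4.8] without its boundedness assumption. The interior condition is printed there with $\operatorname{int}C(\bar y)$ on the right. We read this as $\operatorname{int}C(y)$, which is what its proof uses through [11, Theorem 4.4].
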